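# The Critical Consensus Distance for Generalization in Noisy Decentralized SGD on Morse Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consensus control adds gossip steps to decentralized SGD until the workers are within a target distance of their mean. Kong et al. (2021) proved that a small target preserves the convergence rate of centralized SGD, and observed that it also preserves test accuracy. We prove a counterpart of this observation. We consider $n$ workers with i.i.d. data, a small stepsize $\gamma$, gradient noise with a Gaussian component, and a smooth non-convex loss with non-degenerate critical points and quadratic growth.

If the squared consensus distance stays below $\delta\gamma/n$, then at every iteration the averaged model is within total variation distance $C(\delta+\delta^{1/2}(\gamma/n)^{1/5})$ of the centralized model. The constant depends on the loss, the noise and the dimension, but not on the training length, the stepsize, the number of workers or the topology. The scale $\gamma/n$ is sharp. On a fixed double well with sufficiently many workers, a large constant $\delta$ places the two methods in different basins at a suitable horizon, with probability close to one.

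## 1 Introduction

Decentralized SGD (D-SGD) saves communication by replacing exact averaging with gossip. Its models often test worse than those of centralized SGD (C-SGD), even when all workers sample the same data. Kong et al. (2021) traced this gap to the *consensus distance* $\Xi_t$, the root-mean-square distance of the workers from their mean $\bar x^{(t)}$. They showed that D-SGD has the centralized convergence rate whenever

$$\Xi_t^2\le \frac{\gamma\hat\sigma^2}{Ln}+\frac{\|\nabla f(\bar x^{(t)})\|^2}{8L^2},\tag{1}$$

where $L$ is the smoothness constant and $\hat\sigma^2$ the gradient variance. Their experiments suggest a stronger statement: below a critical distance, the generalization gap disappears as well.

A convergence rate cannot establish this, because two methods can reach stationary points equally fast and still prefer different minima. To match *every* test metric, the trained models must be close in distribution. This is delicate over long runs. SGD can take exponentially long to move between minima, and disagreement biases every step in the meantime.

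In the setting of Section 3.1 (i.i.d. data, a smooth Morse loss, and noise with a Gaussian component), we obtain four results.

(i) If $\Xi_t^2$ stays below a small multiple of $\gamma/n$, the two models have almost the same law, however long training lasts (Theorem 3.2).

(ii) A large multiple of $\gamma/n$ can make the two laws almost singular (Theorem 4.1). The *first* term of (1) therefore gives the exact worst-case scale, with no logarithmic gap.

(iii) The *second* term of (1) does not protect generalization. A run can satisfy (1) at every step and still end in a different basin (Theorem 4.1).

(iv) The target in (i) costs the same order of gossip that Kong et al. budget for the convergence rate alone (Proposition 3.3).

| Result | Condition | What is preserved |
|---|---|---|
| Kong et al., Proposition 3.2 | (1) | convergence rate |
| Proposition 3.1 | $\Xi_t^2\ll (nT)^{-1/2}$ | law of the first $T$ iterates |
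| Theorem 3.2 | $\Xi_t^2\ll\gamma/n$ | law of the model at every time |

## 2 Related Work

### 2.1 Decentralized Learning

Convergence rates of D-SGD are given by Lian et al. (2017), Koloskova et al. (2020) and Takezawa et al. (2026). Stability analyses bound the difference between its training and test error (Sun et al., 2021; Le Bars et al., 2024). For general non-convex losses these bounds grow with the number of iterations, and they do not compare the two trained models. Versini et al. (2026) expand the stationary bias and variance of D-SGD for strongly convex losses.

That disagreement acts on the mean only at second order is a known mechanism. It underlies the Local SGD rates of Glasgow et al. (2022) and the sharpness interpretations of Zhu et al. (2023) and Wang and Johansson (2026). Closest to our threshold, Gu et al. (2023) show that Local SGD with period of order $1/\gamma$ acquires an extra drift along a manifold of minimizers, over order $\gamma^{-2}$ steps. Our results concern the whole landscape, unbounded horizons and adaptive communication.

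### 2.2 Long-Run Behavior of Stochastic Training

Azizian et al. (2024) describe the long-run law of C-SGD by large deviations. Their estimates leave factors $e^{o(1/\gamma)}$ undetermined, whereas we need relative errors smaller than one. Time-uniform perturbation bounds for Markov chains (Rudolf and Schweizer, 2018) scale with the mixing time, which can here be exponential in $n/\gamma$. Bounds without a mixing time are known for stationary and hitting distributions of finite chains (O'Cinneide, 1993; Solan and Vieille, 2003; Betz and Le Roux, 2016). We need such a bound on a continuous space, at a fixed time, for perturbations that depend on the history.

Our proofs use Maurey's (1979) permutation martingale, Nummelin's (1978) splitting, and a change of measure familiar from Langevin sampling (Dalalyan, 2017). Lemma A.2 is in the spirit of the conditional gauge theorem (Cranston et al., 1988).

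## 3 Theoretical Understanding

This section states the positive results. The proofs are in Appendix A.

### 3.1 Notation and Setting

The workers minimize $f(x)=\mathbb E_\xi F(x,\xi)$ over $\mathbb R^d$, for example the empirical risk of a fixed training set. They iterate

$$x_i^{(t+1)}=\sum_{j=1}^n w_{ij}^{(t)}\Big(x_j^{(t)}-\gamma\big[\nabla F(x_j^{(t)},\xi_j^{(t)})+s\,z_j^{(t)}\big]\Big).\tag{D-SGD}$$

Let $\bar x^{(t)}=\frac1n\sum_i x_i^{(t)}$ and $\Xi_t^2=\frac1n\sum_i\|x_i^{(t)}-\bar x^{(t)}\|^2$. The C-SGD iterates $y^{(t)}$ arise when all workers start at $x_0=\bar x^{(0)}$ and $w_{ij}^{(t)}=1/n$. We write $\mathrm{TV}$ for the total variation distance between the laws of two random variables.

**Assumption 1 (Mixing matrices).** Each matrix $(w_{ij}^{(t)})$ is doubly stochastic. It may depend on everything drawn up to and including step $t$, and on independent randomness.

**Assumption 2 (Smoothness).** Each Hessian $\nabla^2F(\cdot,\xi)$ has norm at most $L$ and is $M$-Lipschitz.

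**Assumption 3 (Noise).** The samples $\xi_i^{(t)}$ are i.i.d. and $\|\nabla F(x,\xi)-\nabla f(x)\|\le\sigma$. Independently of them, the $z_i^{(t)}$ are i.i.d. standard Gaussian vectors, and $s>0$ is fixed.

**Assumption 4 (Morse landscape).** The loss $f$ is bounded below and has a finite, non-empty set $\mathcal C=\{c_1,\dots,c_k\}$ of critical points. For some $\mu>0$ and all $x$, $\|\nabla f(x)\|\ge\mu\operatorname{dist}(x,\mathcal C)$.

Assumption 4 holds if all critical points are non-degenerate and $\langle\nabla f(x),x\rangle\ge c\|x\|^2$ for large $x$. The latter is true for a loss with bounded gradient plus weight decay. The sampling noise may be discrete, anisotropic and state-dependent, so C-SGD need not be reversible or have a Gibbs distribution.

### 3.2 The Critical Consensus Distance for Generalization

We begin with a preliminary bound that needs no assumption on the landscape.

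**Proposition 3.1 (Short horizons).** Under Assumptions 1–3, if $\Xi_t\le r$ almost surely for all $t<T$, then
$$\mathrm{TV}\big((\bar x^{(t)})_{t\le T},(y^{(t)})_{t\le T}\big)\le\Big(\frac Ms+\frac{16L^2}{s^2}\Big)r^2\sqrt{nT}.$$

This bound requires the target to vanish as training gets longer. Our main result removes that requirement.

**Theorem 3.2 (All horizons).** Let Assumptions 1–4 hold and $\|x_0\|\le R_0$. There are $C,\varepsilon_0>0$, depending only on $f,d,L,M,\sigma,s,R_0$, with the following property. Suppose that $\gamma\le1/(8L)$, that $\gamma/n\le\varepsilon_0$, and that almost surely
$$\Xi_t^2\le\delta\,\frac\gamma n\qquad\text{for all }t.$$
Then
$$\sup_{T\ge0}\ \mathrm{TV}\big(\bar x^{(T)},y^{(T)}\big)\le C\Big(\delta+\delta^{1/2}(\gamma/n)^{1/5}\Big).$$

The same bound holds for $|\mathbb E\varphi(\bar x^{(T)})-\mathbb E\varphi(y^{(T)})|$ for every measurable $\varphi:\mathbb R^d\to[0,1]$. This includes the classification error on any test distribution.

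To see where the scale comes from, note that the mean moves at temperature of order $\gamma/n$, while disagreement adds a force of order $\Xi^2$. Over a path of bounded length, this force changes a transition probability by a factor $\exp(O(n\Xi^2/\gamma))$. The proof shows that paths between critical points have bounded effective length, even when conditioned on exponentially rare transitions. It then shows that the resulting relative errors do not accumulate over time.

### 3.3 Controlling the Consensus Distance

**More gossip iterations.** Let $W$ be a doubly stochastic matrix that multiplies $\Xi^2$ by at most $1-p$, where $p>0$. The controller of Kong et al. applies $W$ after each gradient step until the target is met. We allow it to skip gossip when the target already holds.

**Proposition 3.3 (Cost of control).** Under Assumptions 2 and 3, with $\Xi_0=0$ and target $\Xi^2\le\delta\gamma/n$, the expected number of gossip steps in $T$ iterations is at most
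$$\frac{2T}p\Big[2\gamma L+\log\Big(1+\frac{(\sigma^2+ds^2)\gamma n}{\delta}\Big)\Big].$$

For fixed $\delta$ and problem constants, this matches the order $\log(1+\gamma Ln)/p$ per iteration that Kong et al. give for reaching (1).

**Learning rate decay.** Theorem 3.2 can be applied one phase at a time.

**Corollary 3.4 (Training phases).** Let Assumptions 1–4 hold. Fix $x_0$, a number of phases $P$, and $\eta>0$. There are $\delta,\varepsilon_0>0$ with the following property. Suppose phase $j$ uses a stepsize $\gamma_j\le\min\{1/(8L),n\varepsilon_0\}$, and $\Xi_t^2\le\delta\gamma_j/n$ at the start of each of its steps. Then the final models satisfy $\mathrm{TV}\le\eta$, for all deterministic phase lengths.

## 4 Inspecting the Threshold on a Double Well

Let $d=s=1$, $F=f$, and let all workers start at $0$. Fix a smooth $f$ with these properties:

- $f'(x)=x-x^2$ on $[-1,6]$, and $f'$ is concave on $(-\infty,6]$.
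- $f'$ is affine with positive slope near $\pm\infty$.
- Besides $c_1=0$ and $c_2=1$, there is exactly one critical point, a non-degenerate minimum $c_3>6$.

Assumptions 2–4 then hold. After each gradient step, we shrink the workers towards their mean just enough to meet a target for $\Xi^2$. We consider two targets:

- the *constant target* $A\gamma/n$;
- the *gated target*, which is $A\gamma/n$ when the new mean lies in $\mathcal I=[1/16,3/4]$, and zero otherwise.

**Theorem 4.1 (Sharpness).** There is a constant $C$ such that for every $A\ge1$, all $n\ge n_0(A)$ and all $\gamma\le\gamma_0(A)$, some horizon $T$ satisfies, for either target,
$$\mathbb P(\bar x^{(T)}>2)\ge1-Ce^{-A/24},\qquad \mathbb P(y^{(T)}>2)\le Ce^{-A/24}.$$
With the gated target, condition (1) holds at every step.

The proof is in Appendix B. For this one loss, the worst-horizon distance goes from nearly zero to nearly one as $n\Xi^2/\gamma$ goes from a small constant to a large one. Either basin may have the better test error, so the resulting gap can have either sign.

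## 5 Impact on Practice

**Choosing the target.** To reproduce centralized behavior in our setting, the target for $\Xi^2$ should be proportional to $\gamma/n$. Relaxing it wherever the gradient is large is safe for optimization, but can change which minimum is found. Any certified upper bound on $\Xi_t$ can drive the controller, including the local estimator of Kong et al.

**Training phases.** With a fixed amount of gossip, Kong et al. estimate $\Xi^2\propto\gamma^2$. The ratio $n\Xi^2/\gamma$ then falls with each learning rate decay. This is consistent with their finding that the initial phase needs control most, although it does not prove that finding.

## 6 Conclusion

For noisy SGD on Morse losses with i.i.d. data, $\gamma/n$ is the sharp scale of squared consensus distance below which decentralization leaves the law of the model almost unchanged at all times.

Our constants depend on the landscape and the dimension, and may be large. The separation in Theorem 4.1 occurs on the long time scale of escape from a local minimum. Theorem 3.2 does not cover manifolds of minimizers, momentum, heterogeneous data, or noise without a Gaussian component.

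## A Theory

### A.1 Proof of Proposition 3.1, short horizons

At each step, draw i.i.d. samples $\xi'=(\xi'_1,\dots,\xi'_n)$ and an independent uniform permutation $\pi$. Give sample $\xi'_{\pi(i)}$ to worker $i$. Mixing preserves the mean, so

$$\bar x^{(t+1)}=\bar x^{(t)}-\frac\gamma n\sum_j\nabla F(\bar x^{(t)},\xi'_j)-\frac{\gamma s}{\sqrt n}\,w_t,\qquad w_t=z_t+D.\tag{2}$$

Here $z_t$ is standard Gaussian and
$$D=\frac1{s\sqrt n}\sum_i\big[\nabla F(x_i,\xi'_{\pi(i)})-\nabla F(\bar x,\xi'_{\pi(i)})\big].$$
C-SGD is recursion (2) with $D=0$.

Condition on the past and on $\xi'$. Put $a=\sqrt nMr^2/(2s)$ and $b=16L^2r^2/s^2$. Since $\sum_i(x_i-\bar x)=0$, Taylor's formula gives $\|\mathbb ED\|\le a$.

Order the workers by decreasing $\|x_i-\bar x\|$ and reveal $\pi(1),\pi(2),\dots$ in turn. Two values of $\pi(i)$ can be coupled by a transposition with a later index. Hence the $i$-th Doob martingale increment of $D$ has norm at most $4L\|x_i-\bar x\|/(s\sqrt n)$. The squares of these bounds sum to at most $b$, so
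$$\mathbb Ee^{\langle w,D-\mathbb ED\rangle}\le e^{b\|w\|^2/2},\qquad\mathbb E\|D\|^2\le a^2+b.$$
The triangle inequality also gives $\|D\|^2\le nb$.

The density of $w_t$ relative to the standard Gaussian density $\phi$ is $\rho(w)=\mathbb Ee^{\langle w,D\rangle-\|D\|^2/2}$. The bounds above and Jensen's inequality give

$$|\log\rho(w)|\le U(w):=a\|w\|+\tfrac12\big(a^2+b+b\|w\|^2\big).\tag{3}$$

If $nb^2>1$, the proposition is trivial. Otherwise let $D'$ be an independent copy of $D$. By Cauchy–Schwarz and $e^x\le1+2x$ on $[0,1]$,
$$\int\rho^2\phi=\mathbb Ee^{\langle D,D'\rangle}\le\big(\mathbb Ee^{2\langle\mathbb ED,D\rangle}\big)^{1/2}\big(\mathbb Ee^{b\|D\|^2}\big)^{1/2}\le e^{3a^2+b^2}.$$

Now condition only on the initial configuration, the earlier pairs $(\xi',w)$ and the current $\xi'$. The resulting density ratio $\bar\rho_t$ is a mixture of functions $\rho$, so it obeys (3) and the last bound. By the chain rule, the sequences driving (2) for the two methods have Kullback–Leibler divergence at most $T(3a^2+b^2)$. Pinsker's inequality finishes the proof. ∎

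### A.2 Comparing one block of steps

In Sections A.2–A.4 we put
$$\varepsilon=\gamma/n,\qquad \ell=\log(1/\varepsilon),\qquad r^2=\delta\varepsilon.$$
Constants $c,C>0$ depend only on the quantities listed in Theorem 3.2. We may assume that $\delta>0$ is below a small constant, since the theorem is otherwise trivial.

A *block* consists of $m=\lfloor1/(8\gamma L)\rfloor$ steps, so $1/16\le m\gamma L\le1/8$. Let $X_t=\bar x^{(mt)}$ and $Y_t=y^{(mt)}$. Let $\Phi$ be the map given by $m$ steps of exact gradient descent. Define
$$R=R(x,y)=\|y-\Phi(x)\|,\qquad\omega(x,y)=\sqrt{\varepsilon\ell}+R+R^2.$$

**Lemma A.1.** Let $p(x,y)$ be the transition density of $Y$, and let $\tilde p_t(y)$ be the density of $X_{t+1}$ given $X_0,\dots,X_t$. Then

$$c\,\varepsilon^{-d/2}e^{-CR^2/\varepsilon}\le p(x,y)\le C\varepsilon^{-d/2}e^{-cR^2/\varepsilon},\tag{4}$$

$$\big|\log\big(\tilde p_t(y)/p(X_t,y)\big)\big|\le C\delta\,\omega(X_t,y).\tag{5}$$

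*Proof of (4).* Write the Gaussian vectors of a block as $z_t=z_t^\circ+Z/\sqrt m$, where $Z=m^{-1/2}\sum_t z_t$ is independent of $(z_t^\circ)$. Given the samples and $(z_t^\circ)$, the endpoint is a function $\Gamma(Z)$.

By the chain rule, its Jacobian is $-\gamma s\sqrt{m/n}\,(I+E)$ with $\|E\|\le e^{1/8}-1<1/7$. So $\Gamma$ is a bijection that scales distances by a factor between $c\sqrt\varepsilon$ and $C\sqrt\varepsilon$. The conditional density of the endpoint therefore satisfies (4) with $\Gamma(0)$ in place of $\Phi(x)$.

By Gronwall's inequality, $\|\Gamma(Z)-\Phi(x)\|$ is at most $e^{1/8}$ times the largest norm of a partial sum of the noise. These sums form a sub-Gaussian martingale with variance proxy at most $C\varepsilon$. Also $\|\Gamma(Z)-\Gamma(0)\|\le C\sqrt\varepsilon\|Z\|$. Hence
$$\mathbb E\exp\big(c\|\Gamma(0)-\Phi(x)\|^2/\varepsilon\big)\le C.$$
Averaging the conditional bounds gives (4), using Jensen's inequality for the lower bound.

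*Proof of (5).* Condition on the full past at the start of a block, with mean $x$. Let $\mathcal L=\prod_{t<m}\bar\rho_t$ be the likelihood ratio of the driving sequences. With expectations under the centralized law,
$$\tilde p(y)/p(x,y)=\mathbb E[\mathcal L\mid Y_1=y].$$

Since $nr^2\le C$, we have $U(w)\le Cr^2(1+\sqrt n\|w\|+\|w\|^2)$. For $1\le|\lambda|\le c/r^2$, it follows that
$$|\lambda|U(w)\le C+C\lambda^2nr^4+\|w\|^2/4.$$
Use $e^{\lambda u}\le1+\lambda(e^u-1)+\lambda^2u^2e^{|\lambda u|}$ with $u=\log\bar\rho_t$, together with $\int\bar\rho_t\phi=1$. This yields
$$\int\bar\rho_t^\lambda\phi\le e^{C\lambda^2nr^4},\qquad\sup_w\bar\rho_t^\lambda(w)\phi(w)\le Ce^{C\lambda^2nr^4}.$$

Apply the second bound to the last step of the block and the first bound to the other steps. Since $mnr^4\le C\delta^2\varepsilon$,
$$p(x,y)\,\mathbb E[\mathcal L^\lambda\mid Y_1=y]\le C(\gamma\varepsilon)^{-d/2}e^{C\lambda^2\delta^2\varepsilon}.$$
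Divide by the lower bound in (4) and use $\gamma\ge\varepsilon$. With $B^2=\ell+R^2/\varepsilon$, we get
$$\mathbb E[\mathcal L^\lambda\mid Y_1=y]\le\exp(CB^2+C\lambda^2\delta^2\varepsilon).$$

Take $\lambda=\min\{B/(\delta\sqrt\varepsilon),\,c/(\delta\varepsilon)\}\ge1$. Jensen's inequality with the exponents $\pm\lambda$ gives
$$\big|\log\mathbb E[\mathcal L\mid Y_1=y]\big|\le C\delta(B\sqrt\varepsilon+B^2\varepsilon)\le C\delta\omega.$$
Averaging over the full past given $X_0,\dots,X_t$ preserves this bound. ∎

### A.3 Comparing transitions between critical points

**Cycles.** Let $B_j$ be the ball of radius $K\sqrt\varepsilon$ about $c_j$, where the constant $K$ is chosen below. These balls are disjoint for small $\varepsilon$. Let $\nu_j$ be the uniform density on $B_j$. By (4), there is $\alpha=\alpha(K)>0$ such that $p(x,y)\ge4\alpha\nu_j(y)$ for $x\in B_j$.

*Flag* a transition $x\to y$ of $Y$ from $x\in B_j$ with probability $\alpha\nu_j(y)/p(x,y)$. For $X$, use $\tilde p_t$ in the denominator; by (5) this is still a probability. In both processes, a transition from $B_j$ is flagged with probability $\alpha$. Given a flag and the past, its endpoint has law $\nu_j$.

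Unflagged transitions of $Y$ have the sub-probability density
$$p^\circ(x,y)=p(x,y)-\alpha\sum_j1_{B_j}(x)\nu_j(y)\ \ge\ \tfrac34\,p(x,y).$$
Since $\omega\le C$ on $B_j\times B_j$, bound (5) also holds for the unflagged densities.

The flags cut each path into *cycles*. A cycle has *label* $j$ if it starts from $\nu_j$. The first cycle has label $0$, and $\nu_0$ is the point mass at $x_0$. For $Y$, a cycle $(y_0,\dots,y_{N-1})$ with label $j$ and next label $j'$ has weight

$$\nu_j(dy_0)\prod_{i=0}^{N-2}p^\circ(y_i,y_{i+1})\,dy_{i+1}\cdot\alpha1_{B_{j'}}(y_{N-1}).\tag{6}$$

Put $\Omega=\sum_{i=0}^{N-2}\omega(y_i,y_{i+1})$. We use the Orlicz norm $\|Z\|_{\psi_1}=\inf\{u>0:\mathbb Ee^{|Z|/u}\le2\}$.

**Lemma A.2 (Conditioned cycles are short).** Cycles of both processes are almost surely finite. For a cycle of $Y$ with any label, conditioned on any next label,
$$\|\Omega\|_{\psi_1}\le C,\qquad\|N\|_{\psi_1}\le C\ell.$$

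*Proof. Step 1: a Lyapunov inequality.* Let $\Delta(x)=\operatorname{dist}(x,\mathcal C)$, and define
$$\Lambda(x,y)=1+(\Delta(x)^2+R^2)/\varepsilon.$$
Gradient norms change by at most a factor of two along a block of gradient descent. The descent lemma, Young's inequality and Assumption 4 thus give
$$f(y)-f(x)\le-c_*\Delta(x)^2+C_1R^2$$
for some $c_*\in(0,1]$. Put $V=e^{\theta f/\varepsilon}$ and $\beta=c_*\theta/2$. Then

$$e^{\beta\Lambda(x,y)}\frac{V(y)}{V(x)}\le\exp\Big(\theta\Big[1-\frac{c_*\Delta(x)^2}{2\varepsilon}+\frac{(C_1+1)R^2}\varepsilon\Big]\Big).\tag{7}$$

By (4) and Jensen's inequality, $\int p\,e^{\theta(C_1+1)R^2/\varepsilon}dy\le e^{C_2\theta}$ for all small $\theta$. Choose $K^2=2(1+C_2)/c_*$. Then choose $\theta>0$ so small that also $e^\theta(e^{C_2\theta}-\alpha)\le1$. Treating $x$ outside and inside the balls $B_j$ separately, we obtain

$$\int p^\circ(x,y)\,e^{\beta\Lambda(x,y)}\,V(y)\,dy\le V(x).\tag{8}$$

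Since $\Lambda\ge1$ and $\inf V>0$, cycles of $Y$ are finite. The same holds for $X$, because $C\delta\omega\le\beta\Lambda/2$ for small $\delta$.

*Step 2: cutting loops.* Let $B$ be a ball of radius $\varrho\ge\sqrt\varepsilon$ about a critical point. Let $S_B$ be the sum of $\Lambda$ over all transitions between the first and last visits of the cycle to $B$. Set $S_B=0$ if there are fewer than two visits.

The kernel $p^\circ e^{\beta\Lambda/2}V(y)/V(x)$ has mass at most $e^{-\beta/2}$ by (8). It is bounded by $C\varepsilon^{-d/2}$ by (4) and (7). Consider all paths of positive length from $x\in B$ to $y\in B$, each weighted by $\prod p^\circ e^{\beta\Lambda/2}$. Summing a geometric series, their total weight is at most
$$C\varepsilon^{-d/2}\,V(x)/V(y)\le e^{C\varrho^2/\varepsilon}\,p^\circ(x,y).$$
The last inequality uses $|f(x)-f(y)|\le L\varrho^2$, $R\le3\varrho$ and (4).

Decompose (6) at the first and last visits to $B$, and replace the middle part by a single transition. The result is a cycle with exactly two visits to $B$, which are consecutive, and with the same next label $j'$. Writing $J'$ for the next label and adding the cycles with fewer than two visits, we get
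$$\mathbb E\big[e^{\beta S_B/2};\,J'=j'\big]\le e^{C\varrho^2/\varepsilon}\,\mathbb P(J'=j').$$
By Jensen's inequality, under the conditional law,

$$\|S_B\|_{\psi_1}\le C\varrho^2/\varepsilon.\tag{9}$$

*Step 3: summing over scales.* Give a transition the size $\zeta=\sqrt{\varepsilon\Lambda}\ge\sqrt\varepsilon$. Then $R\le\zeta$, and both endpoints lie within $3\zeta$ of a common critical point.

For $\varrho=2^i\sqrt\varepsilon<1$ with $i\ge0$, let $N_\varrho$ count the transitions with $\zeta\in[\varrho,2\varrho)$. Each contributes at least $\varrho^2/\varepsilon$ to $S_B$ for one of the $k$ balls $B(c_j,6\varrho)$. So (9) gives $\|N_\varrho\|_{\psi_1}\le C$.

Let $B_*$ be a fixed ball about $c_1$ that contains $B(0,R_0)$ and all $B_j$. The cycle starts and ends in $B_*$, so $\sum\zeta^2=\varepsilon S_{B_*}$. By (9), this sum has norm at most $C$. Finally,
$$N\le1+\sum_\varrho N_\varrho+\varepsilon S_{B_*},\qquad\Omega\le N\sqrt{\varepsilon\ell}+6\sum_\varrho\varrho N_\varrho+2\varepsilon S_{B_*}.$$
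There are $O(\ell)$ scales, their sum is at most $2$, and $\sqrt\varepsilon\,\ell^{3/2}\le C$. ∎

For $Y$, let $q_{jj'}$ be the probability that label $j$ is followed by $j'$. Let $\bar N_j\le C\ell$ be the mean length of a cycle with label $j$.

For $X$, let $\tau_i$, $J_i$ and $N_i=\tau_{i+1}-\tau_i$ be the start time, label and length of cycle $i\ge0$. Write $\mathbb P_i,\mathbb E_i$ for conditioning on the path before $\tau_i$ and on all flags up to the one that starts cycle $i$.

**Lemma A.3.** On $\{J_i=j\}$,
$$|\mathbb P_i(J_{i+1}=j')-q_{jj'}|\le C\delta q_{jj'},$$
$$\mathbb E_i\big[e^{cN_i/\ell};J_{i+1}=j'\big]\le Cq_{jj'},\qquad|\mathbb E_iN_i-\bar N_j|\le C\delta.$$

*Proof.* Relative to (6), the conditional law of the cycle has density between $e^{-C\delta\Omega}$ and $e^{C\delta\Omega}$. The first two claims follow from Lemma A.2 and Cauchy–Schwarz.

For the third, work with $Y$, without conditioning on the next label. By (4), each $\omega$ has conditional second moment at most $C\varepsilon\ell$. Hence
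$$\|\Omega\|_{L^2}\le C\sqrt{\varepsilon\ell}\sum_{t\ge0}\mathbb P(N>t)^{1/2}\le C\sqrt\varepsilon\,\ell^{3/2}.$$
Hölder's inequality now gives $\mathbb E[N(e^{C\delta\Omega}-1)]\le C\delta\sqrt\varepsilon\,\ell^{5/2}\le C\delta$. ∎

### A.4 Proof of Theorem 3.2, all horizons

We need two more lemmas. For vectors indexed by labels, $\|\cdot\|$ is the maximum norm.

**Lemma A.4.** If $G$ generates a continuous-time Markov chain on $k+1$ states, then $\int_0^\infty\|Ge^{tG}u\|\,dt\le C_k\|u\|$, where $C_k$ depends only on $k$.

*Proof.* By Dmitriev and Dynkin (1946), every eigenvalue of $G$ satisfies $\operatorname{Re}\lambda\le-s_k|\lambda|$, where $s_k=\sin(\pi/(k+1))$. By Cayley–Hamilton, it suffices to bound the variation on $[0,\infty)$ of a function $g$ with $|g|\le1$ and $\prod_i(\partial_t-\lambda_i)g=0$. The product has at most $k+1$ factors, with all $\lambda_i$ in this sector.

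We use induction on the number of factors. If all $\lambda_i$ vanish, then $g$ is a bounded polynomial and hence constant. Otherwise rescale time so that $\max_i|\lambda_i|=|\lambda_1|=1$. Compactness of the set of roots and normalized initial data gives $\operatorname{Var}_{[0,1]}g\le C_k\sup_{[0,1]}|g|$.

The function $\hat g(t)=g(t+1)-e^{\lambda_1}g(t)$ is bounded by $2$, and it solves the equation with the first factor removed. By induction its variation is at most $C_k$. Therefore
$$\operatorname{Var}_{[0,t+1]}g\le C_k+e^{-s_k}\operatorname{Var}_{[0,t]}g\qquad\text{for all }t,$$
which proves the claim. ∎

Fix a measurable $\varphi:\mathbb R^d\to[0,1]$, and put $u_t(j)=\mathbb E[\varphi(Y_t)\mid Y_0\sim\nu_j]$.

**Lemma A.5.** For $t\ge1$, $\|u_{t+1}-u_t\|\le C\sqrt{\ell/t}$.

*Proof.* A cycle with label $j\ge1$ has length one with probability $\alpha$, and then the next label is again $j$. Call such a cycle trivial. After the initial cycle, the numbers of trivial cycles preceding the non-trivial ones are i.i.d. geometric, and independent of the non-trivial cycles.

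The sum of the first $i_0$ of these numbers is negative binomial. Its law is unimodal, with largest atom at most $C/\sqrt{i_0}$. So it is within $C/\sqrt{i_0}$ of its shift by one in total variation.

We can thus couple two copies of $Y$ so that, except with this probability, one is the other delayed by one block from the $i_0$-th non-trivial cycle on. For $i_0=\lfloor ct/\ell\rfloor\ge1$, Lemma A.2 and a Chernoff bound show that this cycle starts by time $t$, except with probability $Ce^{-ct/\ell}$. If $i_0=0$, the claim is trivial. ∎

*Proof of Theorem 3.2. Step 1: the final stretch.* By Proposition 3.1, an incomplete last block costs at most $C\delta\sqrt\varepsilon$. So it suffices to compare $X_T$ with $Y_T$.

Put $T_0=\lceil1/(\delta\sqrt\varepsilon)\rceil$. Over any stretch of at most $T_0$ blocks, Proposition 3.1 gives an error of at most

$$C\delta\sqrt{\varepsilon T_0}\le C\delta^{1/2}\varepsilon^{1/4}.\tag{10}$$

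We may therefore assume $T_1=T-T_0>0$.

By Lemma A.5, there is $\kappa=C\sqrt{\ell/T_0}$ with $\kappa T_0\ge1$ and $\|u_t-u_{T_0}\|\le\kappa(T_0-t)$ for $0\le t\le T_0$. For $t<T_0/2$ this follows from $0\le u\le1$. For small $\delta$,

$$\kappa\ell^2\le C\delta^{1/2}\varepsilon^{1/5}\le1.\tag{11}$$

*Step 2: a finite reference chain.* Define a generator on the labels by
$$(Gg)(j)=\frac1{\bar N_j}\sum_{j'}q_{jj'}\big(g(j')-g(j)\big).$$
Conditioning on the first cycle gives $|u_{T_0}(j)-\sum_{j'}q_{jj'}u_{T_0}(j')|\le\kappa\bar N_j$. Thus $\|Gu_{T_0}\|\le\kappa$.

Let $v(t)=e^{(T_1-t)G}u_{T_0}$ on $[0,T_1]$, and continue it beyond $T_1$ with constant derivative. Then $\|\dot v\|\le\kappa$, and Lemma A.4 gives
$$\int_0^{T_1}\|\dot v\|\le C,\qquad\int_0^{T_1}\|\ddot v\|\le C\kappa.$$

Let $I$ be the first index with $\tau_I\ge T_1$. All sums over $i$ below run over $i<I$. Both integrands above are non-decreasing, because $e^{tG}$ is a contraction. The $\tau_i$ are distinct integers, so

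$$\sum_i\|\dot v(\tau_i)\|\le C,\qquad\sum_i\|\ddot v(\tau_i)\|\le C\kappa.\tag{12}$$

Summing the tail bound of Lemma A.3 over possible start times shows that the cycle covering any fixed time has expected length at most $C\ell^2$. With $O_i=N_i\int_{\tau_i}^{\tau_{i+1}}\|\ddot v\|$, this gives

$$\mathbb E(\tau_I-T_1)\le C\ell^2,\qquad\mathbb E\sum_iO_i\le C\kappa\ell^2.\tag{13}$$

We have $\bar N_{J_i}\le2\mathbb E_iN_i$ and $N_i\|\dot v(\tau_i)\|\le\int_{\tau_i}^{\tau_{i+1}}\|\dot v\|+O_i$. By (11) and (13),

$$\mathbb E\sum_i\bar N_{J_i}\|\dot v(\tau_i)\|\le C.\tag{14}$$

*Step 3: the jumps have bounded total size.* For $g\in\{v,\dot v\}$ and $j=J_i$, put
$$\mathsf A_i(g)=\sum_{j'}q_{jj'}|g(\tau_i,j')-g(\tau_i,j)|,\qquad\mathsf B_i(g)=\bar N_j\,(Gg(\tau_i))(j).$$
Consider the potential $\Upsilon(t,j)=\sum_{j''}|g(t,j)-g(t,j'')|$.

Under a jump drawn from $q_{j\cdot}$, the term $j''=j$ increases in expectation by $\mathsf A_i(g)$. By convexity, each of the other $k$ terms decreases in expectation by at most $|\mathsf B_i(g)|$. By Lemma A.3, using the true transition probabilities changes the total by at most $C\delta\mathsf A_i(g)$. Hence, for small $\delta$,
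$$\mathbb E_i\big[\Upsilon(\tau_i,J_{i+1})-\Upsilon(\tau_i,J_i)\big]\ge\tfrac12\mathsf A_i(g)-k|\mathsf B_i(g)|.$$

The differences on the left telescope, apart from the change of $\Upsilon$ in time. Their sum is therefore at most $C(\sup_{[0,T_1]}\|g\|+\int_0^{T_1}\|\dot g\|)$. Since $Gg=-\dot g$ on $[0,T_1)$, bounds (14) and (12) yield

$$\mathbb E\sum_i\mathsf A_i(v)\le C,\qquad\mathbb E\sum_i\mathsf A_i(\dot v)\le C\kappa\ell.\tag{15}$$

*Step 4: telescoping.* Up to an error of at most $O_i$, the increment $v(\tau_{i+1},J_{i+1})-v(\tau_i,J_i)$ equals
$$\big[v(\tau_i,J_{i+1})-v(\tau_i,J_i)\big]+N_i\dot v(\tau_i,J_i)+N_i\big[\dot v(\tau_i,J_{i+1})-\dot v(\tau_i,J_i)\big].$$
By Lemma A.3, the conditional expectations of these three terms are
$$\mathsf B_i(v)+O(\delta\mathsf A_i(v)),\qquad-\mathsf B_i(v)+O(\delta\|\dot v(\tau_i)\|),\qquad O(\ell\,\mathsf A_i(\dot v)).$$
The leading terms cancel. Summing with (12), (13) and (15), we obtain
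$$|\mathbb Ev(\tau_I,J_I)-v(0,0)|\le C(\delta+\kappa\ell^2).$$

If $\tau_I\le T$, then $v(\tau_I,J_I)$ is within $2\kappa(\tau_I-T_1)$ of $u_{T-\tau_I}(J_I)$. By Proposition 3.1 applied from time $\tau_I$, the latter differs from $\mathbb E_I\varphi(X_T)$ by at most (10). If $\tau_I>T$, then $\kappa(\tau_I-T_1)\ge1$, so $|v(\tau_I,J_I)-\varphi(X_T)|\le2\kappa(\tau_I-T_1)$.

Combining these bounds with (11) and (13),
$$|\mathbb E\varphi(X_T)-v(0,0)|\le C(\delta+\delta^{1/2}\varepsilon^{1/5}).$$
C-SGD itself satisfies the consensus bound, so the same inequality holds for $Y_T$, with the same $v$. The triangle inequality proves the theorem. ∎

### A.5 Proofs of Proposition 3.3 and Corollary 3.4

*Proposition 3.3.* Let $r^2=\delta\gamma/n$, and consider the potential $\log(1+\Xi^2/r^2)$. It is non-negative and starts at zero. A gossip step is taken only when $\Xi>r$, and then lowers the potential by at least $p/2$.

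After a gradient step, the conditional mean of $\Xi^2$ is at most $(1+\gamma L)^2\Xi^2+\gamma^2(\sigma^2+ds^2)$. By Jensen's inequality, the potential rises in expectation by at most $2\gamma L+\log(1+\gamma^2(\sigma^2+ds^2)/r^2)$. Summing over the iterations gives the claim. ∎

*Corollary 3.4.* Let $f^\star=\inf f$. Smoothness and Assumption 4 give
$$\frac{\mu^2}{2L}\Delta^2\le f-f^\star\le C(1+\|\nabla f\|^2).$$
By the descent lemma, a step of phase $j$ satisfies
$$\mathbb E[f(y^{(t+1)})-f^\star]\le(1-c\gamma_j)\,\mathbb E[f(y^{(t)})-f^\star]+C\gamma_j.$$
So $\sup_t\mathbb E\|y^{(t)}\|^2\le C$, uniformly over schedules. Choose $R_0$ with $\mathbb P(\|y^{(t)}\|>R_0)\le\eta/(2P)$ for all $t$.

At the start of each phase, couple the two models maximally. Where they agree and lie in $B(0,R_0)$, apply Theorem 3.2 conditionally on the past. Each phase adds at most $\eta/(2P)+C\sqrt\delta$ to the distance, so a small $\delta$ suffices. ∎

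## B Proof of Theorem 4.1, sharpness

We keep the notation $\varepsilon,\ell,m$ and use cycles for C-SGD only, with $R_0=4$. Constants do not depend on $A$. For fixed $A$, terms $o(1)$ tend to zero as $\gamma\to0$, uniformly in $n\ge n_0(A)$.

Since $f'$ is bounded away from zero on $\mathcal I$, the gated target satisfies (1) for small $\gamma$.

The map $\Psi(x)=x-\gamma f'(x)$ is increasing, so C-SGD is monotone in its starting point. The decentralized mean satisfies
$$\bar x^{(t+1)}=\Psi(\bar x^{(t)})+b_t+\mathcal N(0,\gamma\varepsilon),\qquad b_t=\gamma\Big(f'(\bar x^{(t)})-\frac1n\sum_if'(x_i^{(t)})\Big).$$
Every worker is within $\sqrt{A\gamma}\le1$ of the mean. Hence:

- $|b_t|\le C\gamma A\varepsilon$ always;
- $b_t\ge0$ if $\bar x^{(t)}\le5$;
- $b_t=\gamma\Xi_t^2$ if $\bar x^{(t)}\in\mathcal I$.

Let $H=m\lceil\ell^2\rceil$, and let $\tau$ be the hitting time of $[1,\infty)$. Let $h$ be the probability that $\tau\le3H$ for C-SGD started at $0$.

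### B.1 Elementary estimates

Call the Gaussian increments of $3H$ steps *quiet* if their sum over every subinterval is at most $10^{-3}$ in absolute value. Their total variance is $O(\varepsilon\ell^2)$, so they are quiet with probability $1-o(1)$.

**(a)** *Under quiet noise, C-SGD started in $[0,1/64]$ stays in $[-1/32,1/32]$, and C-SGD started above $2$ stays above $1$.* This follows from the sign of the drift and the monotonicity of $\Psi$.

**(b)** *We have $e^{-2/\varepsilon}\le h=o(1)$.* The upper bound follows from (a). For the lower bound, add a drift $\gamma$ to each of the first $\lceil2/\gamma\rceil$ steps. This has relative entropy at most $(1+\gamma)/\varepsilon$. Since $f'\le1/4$ on $(-\infty,1]$, the modified chain reaches $1$ with probability $1-o(1)$. Data processing gives $\log(1/h)\le2/\varepsilon$.

**(c)** *From $[-4,4]$, either process visits $[0,1/64]\cup[1,\infty)$ within $H$ steps with probability at least $c$.* For C-SGD this follows from Lemma A.2, since each $\nu_j$ with $j\ge1$ gives this set mass at least $1/2$. By Proposition 3.1, the two processes are $o(1)$-close over $H$ steps.

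**(d)** *From $[1,\infty)$, either process reaches $[4,\infty)$ within $H$ steps with probability at least $c$.* As in (c), it suffices to treat C-SGD, and by monotonicity we may start it at $1$. By (4), it exceeds $1+4\sqrt\varepsilon$ after one block with probability at least $c$. Restart the clock there.

On $[1,4]$ we have $\Psi(x)-1\ge(1+\gamma)(x-1)$. So until the chain leaves this interval, $(1+\gamma)^{-t}(y^{(t)}-1)$ is at least $4\sqrt\varepsilon$ plus a martingale of total variance at most $\varepsilon$. That martingale stays above $-2\sqrt\varepsilon$ with probability at least $3/4$. On this event the chain reaches $4$ in $O(\ell/\gamma)$ steps.

**(e)** *With probability $1-o(1)$, up to time $e^{3/\varepsilon}$, the decentralized mean stays above $-4$, and it stays above $2$ once it has reached $4$.* Let $V(x)=e^{-2x/\varepsilon}$. On $(-\infty,-1]\cup[2,5]$ the drift is at least $2\gamma$, so $V$ does not increase in expectation. The next expected value of $V$ is at most $V(-2)$ from $x>-1$, and at most $V(4)$ from $x>5$. Optional stopping bounds each failure probability over $T$ steps by $(T+1)e^{-4/\varepsilon}$.

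### B.2 Centralized escape is slow

**Lemma B.1.** For every integer $K'\ge1$, $\mathbb P(y^{(K'H)}>2)\le CK'h+o(1)$.

*Proof.* Call a cycle *leaving* if its next label is not $1$. Let $h'$ be the probability, starting from $\nu_1$, that a leaving cycle starts within the first $H$ steps.

By Lemma A.2, the first leaving cycle lasts at most $H$ steps with conditional probability at least $1/2$. The next cycle then starts in $[1,\infty)$ with probability at least $1/2$. From $0$, the first block is flagged with probability $\alpha$. Thus $h\ge\alpha h'/4$.

The initial cycle is leaving with probability $o(1)$, by (a) and Lemma A.2. In each window of $H$ steps, apply the Markov property at the first start of a cycle with label $1$. This shows that a leaving cycle starts by time $K'H$ with probability at most $(K'+1)h'+o(1)$.

By the exponential tails in Lemma A.2, the cycle covering time $K'H$ ends within $H$ further steps with probability $1-o(1)$. If it is not leaving, it ends in $B_1$. By (a), the probability of being above $2$ at time $K'H$ and then reaching $B_1$ so quickly is $o(1)$. ∎

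### B.3 Decentralized escape is fast

The mean of the workers' Gaussian noises is independent of their deviations from that mean. Define a measure $\mathbb Q$ under which the mean path follows C-SGD, independently of the deviation noises. The workers' deviations are computed from the mean path and the deviation noises, exactly as in the algorithm.

Put $w_t=\bar x^{(t+1)}-\Psi(\bar x^{(t)})$. The log-likelihood ratio of the true law with respect to $\mathbb Q$ is

$$\sum_t\frac{b_tw_t-b_t^2/2}{\gamma\varepsilon}.\tag{16}$$

**Lemma B.2 (The target is used).** Let $t_0=\lceil4A/(n\gamma)\rceil$. If the mean lies in $\mathcal I$ at all times from $t-t_0$ to $t$, then $\mathbb E_{\mathbb Q}[\Xi_t^2\mid\text{mean path}]\ge A\varepsilon/2$.

*Proof.* Put $Z=\Xi^2/(A\varepsilon)\le1$ and $\chi=n\gamma/A$. The value before the next mixing is $Z^+=\|u+\sqrt{\chi/n}\,z\|^2$. Here $z$ is standard Gaussian in dimension $n-1$, and $(1-\gamma L)^2Z\le\|u\|^2\le2$. For $n\ge\max\{4,8LA\}$, the conditional moments satisfy
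$$\mathbb EZ^+\ge Z+\chi/2,\qquad\operatorname{Var}Z^+\le(8\chi+2\chi^2)/n.$$

The next value of $Z$ is $\min\{1,Z^+\}$. Let $g(x)=(1-x)_+^2$, whose derivative is $2$-Lipschitz. If $\chi\le4$, then
$$\mathbb Eg(Z^+)\le g(Z+\chi/2)+\operatorname{Var}Z^+\le e^{-\chi}g(Z)+16\chi/n.$$
If $\chi>4$, Chebyshev's inequality gives $\mathbb Eg(Z^+)\le C/n$.

In both cases, after $t_0$ steps $\mathbb Eg(Z)\le e^{-4}+C/n\le1/4$ for large $n$. Hence $\mathbb EZ\ge1/2$. ∎

**Lemma B.3.** From any controlled configuration with mean in $[0,1/64]$, D-SGD satisfies $\mathbb P(\tau\le3H)\ge\frac12e^{A/12}h$.

*Proof.* By monotonicity, $\mathbb Q(\tau\le3H)\ge h$. Let $\mathbb Q^*$ be $\mathbb Q$ conditioned on this event. The deviation noises remain independent of the mean path.

Under $\mathbb Q^*$, the conditional density of $w_t$ is the $\mathcal N(0,\gamma\varepsilon)$ density times a non-decreasing function. The quantile coupling therefore gives $w_t=w_t^0+a_t$, with $w_t^0$ i.i.d. $\mathcal N(0,\gamma\varepsilon)$ and $a_t\ge0$. Both are functions of the mean path up to time $t+1$.

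Talagrand's (1996) inequality states that $W_2^2(\nu,\mathcal N(0,v))\le2v\,\mathrm{KL}(\nu\,\|\,\mathcal N(0,v))$, and on the line the quantile coupling attains $W_2$. With the chain rule and (b), it gives
$$\mathbb E^*\sum_ta_t^2\le2\gamma\varepsilon\log(1/h)\le4\gamma.$$

Apply Jensen's inequality to (16), stopped at $\tau$. The terms $b_tw_t^0$ have mean zero, and the quadratic terms sum to $O(A^2\varepsilon\ell^2)$. Hence

$$\log\mathbb P(\tau\le3H)\ge\log h+\frac1{\gamma\varepsilon}\,\mathbb E^*\sum_{t<\tau}b_ta_t-o(1).\tag{17}$$

All terms of this sum are non-negative.

With $\mathbb Q^*$-probability at least $1/2$, the noise $w^0$ is quiet and $\sum_ta_t^2\le16\gamma$. On this event the mean lies in $[-1/32,1]$ before $\tau$. Over any $t_0$ or fewer steps up to $\tau$, it moves by at most
$$\gamma t_0+10^{-3}+4\sqrt{\gamma t_0}\le1/32,$$
because $\gamma t_0\le4A/n+\gamma$ is small.

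Let $t_2$ be the first time the mean reaches $1/2$, and let $t_1-1$ be the last earlier time it is below $1/8$. On $[t_1,t_2)$ the drift $-\gamma f'$ is non-positive, so
$$\sum_{t_1\le t<t_2}a_t\ge\tfrac38-\tfrac1{32}-10^{-3}\ge\tfrac13.$$
By the bound on the movement, every such $t$ satisfies the hypothesis of Lemma B.2. Conditioning on the mean path, the middle term of (17) is therefore at least $\frac12\cdot\frac13\cdot\frac A2=A/12$. ∎

### B.4 Completing the proof

Combine (c), Lemma B.3 and (d), and recall that $e^{A/12}h=o(1)$. From any controlled configuration with mean in $[-4,4]$, D-SGD then reaches $[4,\infty)$ within $5H$ steps with probability at least $ce^{A/12}h$.

Take $K'=\lceil e^{-A/24}/h\rceil$ and $T=K'H$. By (b), $K'\to\infty$ and $T\le e^{3/\varepsilon}$. There is time for $\lfloor K'/5\rfloor$ attempts, so (e) gives
$$\mathbb P(\bar x^{(T)}\le2)\le\exp(-ce^{A/24})+o(1).$$
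Lemma B.1 gives $\mathbb P(y^{(T)}>2)\le Ce^{-A/24}+o(1)$. Choosing $\gamma_0(A)$ small enough absorbs the $o(1)$ terms. ∎
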